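\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{notation}{Notation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ig}{I_{\mathrm{grid}}}
\newcommand{\Ia}{I_{\mathrm{all}}}

\begin{document}
\title{How Many Time Averages Are Needed to Detect Attacks on Linear Gaussian Cyber-Physical Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detector proposed by Marelli, Sui, Fu and Lu compares the empirical distribution function of $L$ consecutive $D$-dimensional innovations with its nominal value at $I$ grid points, chosen by Lloyd's algorithm. We study how large $I$ must be to expose, over long horizons, every attack that changes this function somewhere by more than $\eps$. Our lower bounds hold for the time averages of any $I$ fixed statistics known to the attacker. For fixed $\eps$ outside a sequence of thresholds, $D\to\infty$ and $L=D^{o(1)}$, the least $I$ is $D^{k+o(1)}$, where $k$ is the least order of independence that determines orthant probabilities within $\eps$. Hence no choice of statistics improves on the degree achieved by $k$-dimensional marginals. For all $L$, all $D$ and all small $\eps$, the least $I$ is $(2+LD/\ell)^{\Theta(\ell)}$, with $\ell=\log(1/\eps)$. In contrast, for large $LD$, an optimal mean-square quantizer with at most $e^{LD/25}$ points misses an attack that changes the distribution function by nearly one. Against any grid smaller than our lower bounds, the attacker can also preserve the chi-squared limit law of the detector.
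\end{abstract}

\section{Introduction}

When measurements travel over a network, an attacker may replace them with forged ones. In a noisy system the receiver can only ask whether the data have the right statistics. A detector usually monitors finitely many of these, and an attacker who knows the detector can keep them at their nominal values while changing others.

The effect of attacks that evade a $\chi^2$ detector was analyzed by Mo and Sinopoli~\cite{mo}. Bai \emph{et al}~\cite{bai} bounded the damage of attacks that are stealthy against arbitrary detectors. Recent works study detectors with finite memory~\cite{penacho} and attacks subject to a whiteness constraint~\cite{din}. Marelli \emph{et al}~\cite{marelli} proposed to monitor the joint cumulative distribution function (CDF) of a block of $L$ normalized innovations, each of dimension $D$. Their algorithm samples this CDF at $I$ points of $\R^d$, $d=LD$, obtained from Lloyd's algorithm. They observe that fewer attacks escape as $L$ and $I$ grow, but do not quantify the required $I$.

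In this work we ask how many points are needed to expose every change of the block CDF larger than $\eps$, and whether statistics other than CDF samples could do better. We obtain three answers.
\begin{itemize}
\item There are thresholds $1=\eps_1\ge\eps_2\ge\cdots\to0$ such that, if $\eps_k<\eps<\eps_{k-1}$, then $O((d\log d)^k)$ grid points suffice, while $\Omega((D/\log D)^k)$ statistics of any kind are necessary (Theorem~\ref{thm:degree}). This gives the exact degree when $L=D^{o(1)}$. For example, the degree is two for $1/e<\eps<1$ and three for $1/4<\eps<1/e$.
\item For all $L$ and $D$, including scalar systems, and all small $\eps$, we determine the logarithm of the required number up to absolute constants (Theorem~\ref{thm:all}). It follows that no bound polynomial in both $d$ and $1/\eps$ is possible.
\item Although polynomially many points suffice for fixed $\eps$, the optimal quantizer sought by Lloyd's algorithm needs exponentially many for any fixed $\eps<1$ (Theorem~\ref{thm:lloyd}).
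\end{itemize}

Our upper bounds adapt known ideas. Even \emph{et al}~\cite{even} showed that $k$-wise independence determines the probability of a product event up to $2^{-\Omega(k)}$. The associated moment problem is studied in~\cite{bgp,pyy,berend}. We also use sparse grids, which go back to Smolyak~\cite{smolyak}.

The lower bounds are the main contribution. The examples in~\cite{bgp,pyy,berend} match low-order marginals, and leave open whether a smaller family of other statistics could do the same job. Dimension arguments~\cite{ks,hsu} do treat arbitrary families, for uniform or mean-square approximation, and our averaging over orthogonal functions comes from that tradition. Here, however, the attack must match every statistic exactly, have a nonnegative density, and extend to a stationary process. Matching of this kind is dual to one-sided $L^1$ approximation (see~\cite{gkk}), and orthogonality alone does not give sharp dimension bounds in $L^1$~\cite{malykhin}. The closest result in spirit that we know is that of Chan \emph{et al}~\cite{chan}, who compare arbitrary linear programs for constraint satisfaction with programs based on marginals, with a loss of a factor two in the degree. In our problem the degrees coincide.

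Section~\ref{sec:prelim} collects background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:degree} finds the exact degree, and Section~\ref{sec:all} treats arbitrary block lengths. Section~\ref{sec:alg} gives attacks on the algorithm of~\cite{marelli}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $x\preceq\rho$ for entrywise inequality, and call $\{x:x\preceq\rho\}$ an orthant with corner $\rho$. The standard normal law on $\R^d$ is $\gamma$, its CDF is $\Phi_d$, and $\Phi=\Phi_1$. Densities are taken with respect to the standard normal law unless stated otherwise. The vector of ones is $\mathbf 1$, and logarithms are natural.
\end{notation}

\begin{defn}
For $k\ge1$, let $\eps_k$ be the supremum of $|\Pp(N=0)-e^{-\lambda}|$ over all $\lambda>0$ and all nonnegative integer random variables $N$ whose first $k$ moments are those of the Poisson law with mean $\lambda$.
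\end{defn}

\begin{lem}\label{lem:eps}
We have $\eps_1=1$, $\eps_2=1/e$, $\eps_3\le1/4$ and $\eps_k\le2e^{-k/6}$. If $A_1,\dots,A_d$ are $k$-wise independent events of positive probability, then
\begin{equation}\label{eq:kwise}
\Big|\Pp\Big(\bigcap_jA_j\Big)-\prod_j\Pp(A_j)\Big|\le\eps_k .
\end{equation}
\end{lem}

\begin{IEEEproof}
Step 1) Let $N=n$ with probability $\lambda/n$, and $N=0$ otherwise. Letting $n\to\infty$ and then $\lambda\to\infty$ gives $\eps_1=1$.

For $k\ge2$, the Cauchy--Schwarz inequality gives $\Pp(N=0)\le s:=1/(1+\lambda)$. At the maximum of $s-e^{-\lambda}$ we have $e^{-\lambda}=s^2$, so $\Pp(N=0)-e^{-\lambda}\le1/4$. In the other direction, Bonferroni's inequalities bound $e^{-\lambda}-\Pp(N=0)$ by $e^{-\lambda}-\max(0,1-\lambda)\le1/e$. For $k\ge3$ they bound it by $\min(e^{-\lambda},\lambda^4/24)<1/4$. The value $1/e$ is approached, for $k=2$ and $\lambda=1$, by the laws on $\{0,1,n\}$ with masses $1/n$ at $0$ and $1/(n(n-1))$ at $n$.

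Step 2) If $\lambda\le k/6$, Bonferroni's inequalities of orders $k-1$ and $k$ bound the error by $\lambda^k/k!\le(e/6)^k$. If $\lambda>k/6$, binomial thinning of $N$ gives a smaller variable with the Poisson moments for mean $k/6$. Then both $\Pp(N=0)$ and $e^{-\lambda}$ are at most $e^{-k/6}+(e/6)^k\le2e^{-k/6}$.

Step 3) Put $\lambda_j=-\log\Pp(A_j)$. Let $N_j=0$ on $A_j$. Off $A_j$, let $N_j$ be an independently drawn Poisson$(\lambda_j)$ variable conditioned to be positive. The $N_j$ are $k$-wise independent Poisson variables, and~(\ref{eq:kwise}) follows by taking $N=\sum_jN_j$.
\end{IEEEproof}

We use two standard facts. First, the mean of an integrable random vector in $\R^n$ is a convex combination of finitely many of its values. Second, let $\theta_1,\dots,\theta_D$ be independent Bernoulli$(\kappa)$ variables, with $\kappa\le1/2$, and let
\[
\chi_J(\theta)=\prod_{j\in J}\frac{\theta_j-\kappa}{\sqrt{\kappa(1-\kappa)}} .
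\]
These functions are orthonormal, and the general hypercontractivity theorem~\cite[Ch.~10]{odonnell} gives, for $q>2$ and real $b_J$,
\begin{equation}\label{eq:hyper}
\Big\|\sum_Jb_J\chi_J\Big\|_q^2\le\sum_J(q/\kappa)^{|J|}\,b_J^2 .
\end{equation}

\section{Problem description}\label{sec:problem}

We adopt the stationary linear Gaussian setting of~\cite{marelli}. The output $y_t\in\R^D$ is replaced by a signal $z_t$, which may be any measurable function of $y_1,\dots,y_t$. The receiver feeds $z$ to the steady-state Kalman filter and computes the normalized innovation
\[
\check z_t=\Gamma^{-1/2}(z_t-\hat z_{t|t-1}),
\]
where $\Gamma$ is the nominal innovation covariance. Without an attack, the $\check z_t$ are independent standard normal vectors. An attacker who knows the filter can produce any sequence $\check z$ by sending $z_t=\hat z_{t|t-1}+\Gamma^{1/2}\check z_t$, and can draw randomness from the digits of $y_1$. We therefore identify an attack with an arbitrary law for $\check z$.

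Let $d=LD$, let $\zeta_t=(\check z_t,\dots,\check z_{t+L-1})\in\R^d$, and let
\[
F_T(\rho)=\frac1T\sum_{t=1}^T\one\{\zeta_t\preceq\rho\}.
\]
The ideal test of~\cite{marelli} checks that $F_T(\rho)\to\Phi_d(\rho)$ for every $\rho$. We measure how well finitely many checks can replace it.

\begin{defn}\label{def:res}
Let $G=(g_1,\dots,g_I)$ be a family of $\gamma$-integrable Borel functions $\R^d\to\R$. An attack \emph{passes} $G$ if, with probability one, $T^{-1}\sum_{t\le T}g_i(\zeta_t)\to\E_\gamma g_i$ for every $i$. The family has \emph{resolution} $\eps$ if, for every attack that passes it and every $\rho\in\R^d$,
\[
\limsup_{T\to\infty}|F_T(\rho)-\Phi_d(\rho)|\le\eps\quad\text{with probability one.}
\]
The family is a \emph{grid} if $g_i(x)=\one\{x\preceq\rho_i\}$ for distinct points $\rho_i\in\R^d$.
\end{defn}

\begin{problem}
Find the least size $\Ig(L,D,\eps)$ of a grid with resolution $\eps$, and the least size $\Ia(L,D,\eps)\le\Ig(L,D,\eps)$ of an arbitrary family with resolution $\eps$.
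\end{problem}

The \emph{discrepancy} of a stationary attack is $\sup_\rho|\Pp(\zeta_1\preceq\rho)-\Phi_d(\rho)|$. Allowing entries $+\infty$ in $\rho$ does not change this supremum. We call an attack \emph{regular} if it is stationary and ergodic, and $\zeta_1$ has a density bounded above and below by positive constants. By the ergodic theorem, a regular attack passes $G$ exactly when $\E g_i(\zeta_1)=\E_\gamma g_i$ for all $i$. If it also has discrepancy larger than $\eps$, then $G$ does not have resolution $\eps$.

\begin{rem}
We work directly with the block CDF, and do not use its link with asymptotic stealthiness in~\cite[Th.~1]{marelli}. The sufficiency part of that statement needs a further hypothesis on the attack. Indeed, rounding $y_t$ to multiples of $2^{-t}$ preserves all limiting block CDFs, but gives probability one to the nominally null event that all samples are rational.
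\end{rem}

\section{The exact degree for systems with many sensors}\label{sec:degree}

\begin{thm}\label{thm:degree}
Let $k\ge1$ and $0<\eps<1$. There are positive constants $c,C,D_0$, depending only on $k$ and $\eps$, such that:
\begin{enumerate}
\item[(a)] If $\eps>\eps_k$, then $\Ig(L,D,\eps)\le C(d\log2d)^k$ for all $L$ and $D$.
\item[(b)] If $\eps<\eps_k$, then, for all $L$ and all $D\ge D_0$, every family of at most $c(D/\log D)^{k+1}$ statistics is passed by a regular attack with discrepancy larger than $\eps$.
\end{enumerate}
In particular, if $k\ge2$, $\eps_k<\eps<\eps_{k-1}$, $D\to\infty$ and $L=D^{o(1)}$, then both $\Ia(L,D,\eps)$ and $\Ig(L,D,\eps)$ equal $D^{k+o(1)}$.
\end{thm}

The last claim follows from (a) for $k$ and (b) for $k-1$. We prove the two parts in turn.

\subsection{A grid of polynomial size}

For $u\in(0,1]^d$, let $Q_u=\prod_j(0,u_j]$, with volume $|Q_u|$.

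\begin{lem}\label{lem:cube}
Let $\mathcal U\subset(0,1]^d$ be a finite set containing $\mathbf1$. Suppose that every probability measure $\nu$ on $(0,1]^d$ with $\nu(Q_u)=|Q_u|$ for $u\in\mathcal U$ satisfies $\big|\nu(Q_u)-|Q_u|\big|\le\eps'$ for all $u$. Then $\Ig(L,D,\eps)\le|\mathcal U|$ whenever $\eps'<\eps<1$.
\end{lem}

\begin{IEEEproof}
Let $\delta=\eps-\eps'$ and choose $b$ with $\Phi(b)^d=1-\delta$. The map $x\mapsto(\Phi(x_j)/\Phi(b))_j$ sends $\{x\preceq b\mathbf1\}$ onto $(0,1]^d$, and the conditional normal law to the uniform law. Take as grid the preimage of $\mathcal U$.

Fix $\rho$, put $u_j=\min(1,\Phi(\rho_j)/\Phi(b))$, and fix a sample path on which $F_T\to\Phi_d$ at the grid points. A limiting fraction $1-\delta$ of its blocks lies in $\{x\preceq b\mathbf1\}$. Consider the frequencies with which the images of these blocks visit the atoms of the finite algebra generated by $Q_u$ and the $Q_{u'}$, $u'\in\mathcal U$. Any limit point of these frequencies extends to a measure $\nu$ as in the statement. The corresponding limit points of $F_T(\rho)$ lie in $(1-\delta)\nu(Q_u)+[0,\delta]$, while $\Phi_d(\rho)$ lies in $(1-\delta)|Q_u|+[0,\delta]$. They differ by at most $\eps'+\delta$.
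\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:degree}(a)]
Let $\delta=(\eps-\eps_k)/2$ and
\[
\mathcal A=\{0\}\cup\{\delta(1+\delta)^i/d:0\le i\le n\},
\]
where $n$ is the least integer for which $\max\mathcal A\ge\log(1/\delta)$. Let $\mathcal U$ consist of the points $(e^{-a_j})_j$, where $a\in\mathcal A^d$ has at most $k$ nonzero entries. Then $|\mathcal U|\le(1+d(n+1))^k\le C(d\log2d)^k$.

Suppose that $\nu(Q_u)=|Q_u|$ on $\mathcal U$. For every $a\in\mathcal A^d$, the events $\{x_j\le e^{-a_j}\}$ are then $k$-wise independent under $\nu$. By~(\ref{eq:kwise}), the error of $\nu$ on the corresponding box is at most $\eps_k$.

Now let $u_j=e^{-a_j}$ with $a\in[0,\infty)^d$ arbitrary. If some $a_j$ exceeds $\max\mathcal A$, then both $\nu(Q_u)$ and $|Q_u|$ are at most $\delta$. Otherwise, round $a$ down and up to $a^-,a^+\in\mathcal A^d$, with entry sums $\lambda^-,\lambda^+$. Since $a_j^+-a_j^-\le\delta a_j^-+\delta/d$,
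\[
e^{-\lambda^-}-e^{-\lambda^+}\le\delta(1+\lambda^-)e^{-\lambda^-}\le\delta .
\]
By monotonicity, $\big|\nu(Q_u)-|Q_u|\big|\le\eps_k+\delta<\eps$, and Lemma~\ref{lem:cube} applies.
\end{IEEEproof}

\subsection{The lower bound for arbitrary statistics}

The first lemma turns a density into an attack.

\begin{lem}\label{lem:real}
Let $n\ge d$, and let $s$ divide both $n$ and $D$. Let $p$ be a probability density on $\R^n$, bounded above and below by positive constants, and invariant under the cyclic shift of coordinates by $s$ places. Then there is a regular attack for which $\zeta_1$ has the law of the first $d$ coordinates under $p$.
\end{lem}

\begin{IEEEproof}
View $p$ as the law of $h=n/s$ letters in $\R^s$. By invariance, the first $h-1$ letters and the last $h-1$ letters have the same law. Hence $p$ is the $h$-letter marginal of a stationary Markov process of order $h-1$. Its transition density is bounded below, so it satisfies Doeblin's condition and is mixing. Grouping $D/s$ letters into each $\check z_t$ gives the attack.
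\end{IEEEproof}

The second lemma makes a perturbation exactly orthogonal to the monitored statistics, with pointwise control of the correction. Its weights are a form of the leverage-reducing weights of Cohen \emph{et al}~\cite{cohen}.

\begin{lem}\label{lem:corr}
Let $\mathcal X$ be a finite set with the uniform law, let $V$ be a space of real functions on $\mathcal X$ of dimension at most $n$, and let $0<\delta<1$. There are a function $w:\mathcal X\to[0,1]$ with $\E(1-w)\le\delta$, and linear operators $R$ and $B$ on $L^2(\mathcal X)$, such that $B$ has rank at most $n$ and norm at most one, and
\begin{equation}\label{eq:corr}
w\psi-R\psi\perp V,\qquad\max_{\mathcal X}|R\psi|\le\sqrt{n/\delta}\,\|B\psi\|_2
\end{equation}
for every real or complex function $\psi$.
\end{lem}

\begin{IEEEproof}
Step 1) Let $a(x)\in\R^n$ list the values at $x$ of functions spanning $V$. For $\tau>0$, put
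\[
H_w=\tau\mathbf I+\E[waa^\top],\qquad h_w(x)=w(x)\,a(x)^\top H_w^{-1}a(x).
\]
Maximize $\E w$ over the nonempty compact set of $w\in[0,1]^{\mathcal X}$ with $h_w\le n/\delta$. Raising $w(x)$ does not raise $h_w$ at any other point. Hence, at a maximizer, $w(x)<1$ implies $h_w(x)=n/\delta$. Since $\E h_w=\operatorname{tr}(H_w^{-1}\E[waa^\top])\le n$, we obtain $\E(1-w)\le\Pp(w<1)\le\delta$.

Step 2) By the Cauchy--Schwarz inequality, $w(x)(c^\top a(x))^2\le(n/\delta)\,c^\top H_wc$ for all $c\in\R^n$. Let $\tau\to0$ along a sequence for which the maximizers converge. The limit $w$ satisfies $\E(1-w)\le\delta$, and every $f\in\sqrt w\,V$ satisfies $\max f^2\le(n/\delta)\E f^2$.

Step 3) Let $\Pi$ be the orthogonal projection onto $\sqrt w\,V$. Put $B\psi=\Pi(\sqrt w\,\psi)$ and $R\psi=\sqrt w\,B\psi$. The function $w\psi-R\psi=\sqrt w\,(\mathbf I-\Pi)(\sqrt w\,\psi)$ is orthogonal to $V$, and Step~2 gives the bound. For complex $\psi$, treat the real and imaginary parts separately.
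\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:degree}(b)]
The attack changes only the law of the set of sensors that carry the largest innovations. We construct it in five steps.

Step 1) \emph{A law with binomial moments.} Choose $\lambda>0$ and a law $\mu$ on the nonnegative integers, with the first $k$ Poisson$(\lambda)$ moments, such that $\Delta:=|\mu(0)-e^{-\lambda}|>\eps$. After mixing in a small amount of the Poisson law, we may assume that $\mu$ is positive everywhere. We then replace its conditional law on $\{j>k\}$ by a finitely supported law on that set with the same first $k$ moments. Fix $0<\eta<1$ with
\[
\Delta-5\eta>(1+2\eta)\eps .
\]

For a large integer $r$, let $\kappa=\lambda/r$, and let $\beta_r$ be the binomial law with parameters $r$ and $\kappa$. Its moments and point masses tend to the Poisson ones. Solving a Vandermonde system, we can change $\mu(0),\dots,\mu(k)$ by $o(1)$ to get a probability law $\mu_r$ on $\{0,\dots,r\}$ with the same first $k$ moments as $\beta_r$. Put $\psi=\mu_r/\beta_r-1$. Since the support of $\mu_r$ is a fixed finite set, $-1\le\psi\le M$ for some $M\ge1$ independent of large $r$. Fix $r\ge\max(3,2\lambda)$ so large that also
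\begin{equation}\label{eq:r}
|\mu_r(0)-\beta_r(0)|\ge\Delta-\eta,\qquad M\lambda/\sqrt r\le\eta .
\end{equation}
All these choices depend only on $k$ and $\eps$.

Step 2) \emph{A random perturbation.} Let $D>r$. For a block $x\in\R^d$, let $X_j$ be the largest of the $L$ entries belonging to sensor $j$. Under $\gamma$, the $X_j$ are independent with a common continuous law. The set $S=S(x)$ of indices of the $r$ largest is thus uniform on the collection $\mathcal X$ of $r$-subsets of $\{1,\dots,D\}$. Apply Lemma~\ref{lem:corr} with $n=I+1$, $\delta=\eta/M$ and
\[
V=\operatorname{span}\{1,\E_\gamma[g_1\mid S],\dots,\E_\gamma[g_I\mid S]\}.
\]

Let $\theta_1,\dots,\theta_D$ be independent Bernoulli$(\kappa)$ variables, and put $\psi_\theta(S)=\psi(\sum_{j\in S}\theta_j)$. By symmetry and Parseval's identity, there are coefficients $c_0,\dots,c_r$ with
\[
\psi_\theta(S)=\sum_{J\subseteq S}c_{|J|}\chi_J(\theta),\qquad\sum_{J\subseteq S}c_{|J|}^2\le M^2 .
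\]
The sum of $\chi_J$ over the $i$-subsets of $S$ is a polynomial of degree $i$ in $\sum_{j\in S}\theta_j$. Under $\beta_r$, the function $\psi$ is orthogonal to polynomials of degree at most $k$. Hence $c_0=\cdots=c_k=0$.

Step 3) \emph{The correction is uniformly small.} Fix $S_0\in\mathcal X$. By~(\ref{eq:corr}), there is a function $f$ on $\mathcal X$, not depending on $\theta$, with $\E f^2\le n/\delta$ and
\[
(R\psi_\theta)(S_0)=\E_S[f(S)\psi_\theta(S)]=\sum_Jb_J\chi_J(\theta),\qquad b_J=c_{|J|}\,\E_S[f(S)\one\{J\subseteq S\}].
\]
Since $\Pp(J\subseteq S)\le(r/D)^{|J|}$, the Cauchy--Schwarz inequality gives
\[
b_J^2\le(r/D)^{|J|}c_{|J|}^2\,\E_S[f(S)^2\one\{J\subseteq S\}].
\]
Take $q=r\log D$, with $D$ so large that $qr\le\kappa D$. Only sets with $|J|\ge k+1$ contribute, so~(\ref{eq:hyper}) yields
\[
\big(\E_\theta|(R\psi_\theta)(S_0)|^q\big)^{2/q}\le\Big(\frac{qr}{\kappa D}\Big)^{k+1}\frac{M^2n}{\delta}.
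\]
There are at most $D^r=e^q$ choices of $S_0$. Bounding the maximum by the $\ell^q$ norm,
\[
\E_\theta\max_{\mathcal X}|R\psi_\theta|\le eM\sqrt{n/\delta}\,\Big(\frac{r^2\log D}{\kappa D}\Big)^{(k+1)/2}.
\]
For small $c$ and large $D_0$, the assumption $I\le c(D/\log D)^{k+1}$ makes this at most $\eta^2/M$. By Markov's inequality,
\begin{equation}\label{eq:good}
\Pp_\theta\Big(\max_{\mathcal X}|R\psi_\theta|>\eta\Big)\le\eta/M .
\end{equation}

Step 4) \emph{An orthant sees the perturbation.} Choose $b$ with $\gamma(X_j>b)=r/D$, and let $W=\{j:X_j>b\}$. The set
\[
O_\theta=\{x:\theta\text{ vanishes on }W\}=\{x:X_j\le b\text{ whenever }\theta_j=1\}
\]
is an orthant whose corner has entries $b$ and $+\infty$. One of the sets $W$ and $S$ contains the other, so $\E|W\triangle S|=\E\big||W|-r\big|\le\sqrt r$. Thus the events that $\theta$ vanishes on $W$ and that it vanishes on $S$ differ with probability at most $\kappa\sqrt r=\lambda/\sqrt r$. Also, for every $S$,
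\[
\E_\theta[\psi_\theta(S)\one\{\theta\text{ vanishes on }S\}]=\psi(0)\beta_r(0)=\mu_r(0)-\beta_r(0).
\]
By~(\ref{eq:r}), the variable $Z_\theta=|\E_\gamma[\psi_\theta(S)\one_{O_\theta}]|$ has mean at least $\Delta-2\eta$. It is at most $M$. In view of~(\ref{eq:good}), we can fix $\theta$ with
\[
Z_\theta\ge\Delta-3\eta,\qquad\max_{\mathcal X}|R\psi_\theta|\le\eta .
\]

Step 5) \emph{The attack.} Let $\Psi=w\psi_\theta-R\psi_\theta$ and
\[
p(x)=1+\frac{\Psi(S(x))}{1+2\eta}.
\]
Since $-1-\eta\le\Psi\le M+\eta$, the function $p$ is bounded above and below by positive constants. Since $\Psi\perp V$, it is a probability density under which every $g_i$ has its nominal mean. Moreover, $\E|\Psi-\psi_\theta|\le M\delta+\eta=2\eta$, so
\[
|\E_\gamma[(p-1)\one_{O_\theta}]|\ge\frac{\Delta-5\eta}{1+2\eta}>\eps .
\]
Finally, $p$ is invariant under permutations of the $L$ time instants. Lemma~\ref{lem:real}, applied on $\R^d$ with $s=D$, gives the attack.
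\end{IEEEproof}

\begin{rem}
If $r$ exchangeable bits have a sum with law $\mu_r$, then they are $k$-wise independent. So Step~1 also shows that $\eps_k$ is the best constant in~(\ref{eq:kwise}). The degree in Theorem~\ref{thm:degree} is therefore the least order of independence that determines orthant probabilities within $\eps$.
\end{rem}

\section{Arbitrary block lengths and accuracies}\label{sec:all}

Theorem~\ref{thm:degree}(b) says nothing about a scalar system observed over long blocks. In that case stationarity strongly restricts the block laws available to the attacker. The next result shows that this changes the exponent by at most a constant factor.

\begin{thm}\label{thm:all}
There are absolute constants $c,C,\bar\eps>0$ such that, for all $L,D\ge1$ and $0<\eps\le\bar\eps$, with $\ell=\log(1/\eps)$,
\[
(2+d/\ell)^{c\ell}\le\Ia(L,D,\eps)\le\Ig(L,D,\eps)\le(2+d/\ell)^{C\ell}.
\]
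Every family smaller than the lower bound is passed by a regular attack with discrepancy larger than $\eps$.
\end{thm}

The lower bound uses two constructions, one for small $d$ and one for large $d$.

\begin{lem}\label{lem:small}
Every family of $I$ statistics is passed by a regular attack with discrepancy at least $1/(4I+8)$.
\end{lem}

\begin{IEEEproof}
Divide the range of $\max_jx_j$ into $I+2$ intervals of equal nominal probability. Some function $\Psi$ of $\max_jx_j$, constant on each interval and with $\max|\Psi|=1$, is orthogonal to $1,g_1,\dots,g_I$. The density $1+\Psi/2$ changes the probability of one interval by $1/(2I+4)$. So, for some $b$, it changes that of $\{x\preceq b\mathbf1\}$ by at least half this amount. Apply Lemma~\ref{lem:real} with $n=d$ and $s=1$.
\end{IEEEproof}

\begin{lem}\label{lem:large}
Let $k\ge3$ and $m=\lceil d/k\rceil\ge3$. If $(I+1)^2\le(m-2)^{k-2}/(4k)^3$, then every family of $I$ statistics is passed by a regular attack with discrepancy larger than $200^{-k}$.
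\end{lem}

\begin{IEEEproof}
Step 1) Work on $\R^{km}$ with the standard normal law, and regard the $g_i$ as functions of the first $d$ coordinates. Number the coordinates from zero, and divide them into the classes $\{j+ka:0\le a<m\}$, for $j=0,\dots,k-1$. In each class, only the position $a=m-1$ can lie outside the first $d$ coordinates.

Let $\tau_j\in\Z_m$ be the position of the largest entry in class $j$. Then $\tau$ is uniform on $\Z_m^k$. The cyclic shift of the coordinates by one place acts on $\tau$ as
\[
\sigma(\tau)=(\tau_1,\dots,\tau_{k-1},\tau_0-1).
\]
Let $A$ denote averaging over the powers of $\sigma$. It is an orthogonal projection on $L^2(\Z_m^k)$, and does not increase the maximum norm.

Step 2) Let $\Omega$ be the set of $\omega\in\Z_m^k$ whose entries sum to zero and whose only zero entry is $\omega_0$. Choosing entries one at a time gives $|\Omega|\ge(m-2)^{k-2}$. The characters $e_\omega(\tau)=\exp(2\pi\mathrm i\,\omega^\top\tau/m)$ are orthonormal. For $\omega\in\Omega$ we have $e_\omega\circ\sigma^k=e_\omega$. For $0<j<k$, the function $e_\omega\circ\sigma^j$ is a multiple of a different character, because the zero entry has moved. Hence $\langle Ae_\omega,e_\omega\rangle=1/k$.

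Step 3) Apply Lemma~\ref{lem:corr} with $\delta=1/(4k)$ and $V$ spanned by $1$ and the functions $A\,\E[g_i\mid\tau]$. Since $B$ has rank at most $I+1$ and norm at most one, $\sum_{\omega\in\Omega}\|Be_\omega\|_2^2\le I+1$. So some $\omega\in\Omega$ satisfies
\[
\max|Re_\omega|\le\frac{I+1}{\sqrt{\delta|\Omega|}}\le\delta .
\]
The function $A(we_\omega-Re_\omega)$ is invariant under $\sigma$, is bounded by $1+\delta$, and is orthogonal to $1$ and to each $\E[g_i\mid\tau]$. Its inner product with $e_\omega$ has modulus at least $1/k-2\delta=1/(2k)$. Thus its real or imaginary part, which we call $\Psi$, satisfies $|\langle\Psi,e_\omega\rangle|\ge1/(4k)$.

By Lemma~\ref{lem:real} with $n=km$ and $s=1$, the density $p=1+\Psi(\tau)/2$ gives a regular attack that passes the family. It satisfies
\begin{equation}\label{eq:four}
\big|\E[(p-1)\,\overline{e_\omega(\tau)}]\big|\ge1/(8k).
\end{equation}

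Step 4) It remains to express the character through orthants. Choose $b$ with $\Phi(b)^m=1/4$, and fix a class $j$. For $K\subseteq\{0,\dots,m-2\}$ with $|K|\le m/2$, let $f_K$ indicate that the entries of this class in the positions $K$ are at most $b$. In particular $f_\emptyset=1$.

The maximum of the class is independent of its position, so $\E[f_K\mid\tau_j]=1/4$ when $\tau_j\in K$. By symmetry, this conditional mean is a constant $h\le1$ when $\tau_j\notin K$. Since $\E f_K=4^{-|K|/m}\ge1/2$, we have $h\ge1/2$. Therefore
\[
\one\{\tau_j\in K\}=\frac{h-\E[f_K\mid\tau_j]}{h-1/4}.
\]
This is the conditional mean of a linear combination of $f_\emptyset$ and $f_K$ whose \emph{weight}, meaning the sum of the moduli of its coefficients, is at most $6$.

Every subset of $\{0,\dots,m-2\}$ is a disjoint union of two such sets $K$. Taking complements, the indicator of any subset of $\Z_m$ has a representation of weight at most $13$. The same holds for every function $\Z_m\to[0,1]$, since it is a convex combination of indicators. A complex function of modulus one then has a representation of weight at most $52$.

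The classes are independent. Multiplying the representations, $\overline{e_\omega(\tau)}=\E[f\mid\tau]$, where $f$ is a combination of weight at most $52^k$ of indicators of orthants in the first $d$ coordinates. Since $p$ is a function of $\tau$, it follows from~(\ref{eq:four}) that the discrepancy is at least $52^{-k}/(8k)>200^{-k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
\emph{Lower bound.} If $d<2\ell$, then $2+d/\ell<4$, and Lemma~\ref{lem:small} suffices. Otherwise, take $k=\lfloor\ell/\log200\rfloor$, so that $\eps\le200^{-k}$. For small $\bar\eps$, the integer $k$ is large and $k\ge\ell/8$. Also $m-2\ge5d/\ell-2\ge2+d/\ell$. Lemma~\ref{lem:large} applies whenever
\[
\log(I+1)\le\frac{k-2}{2}\log(2+d/\ell)-\frac32\log(4k),
\]
and the right side is at least $(\ell/64)\log(2+d/\ell)$ for small $\bar\eps$.

\emph{Upper bound.} Step 1) Put
\[
\Lambda=\log(8/\eps),\qquad k=\min(d,\lceil6(\Lambda+1)\rceil),\qquad K=\sum_{j\le k}\binom dj\le(ed/k)^k .
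\]
Let $n$ be the least integer with $K8^k2^{-n/2}\le\eps/8$. Call a vector $l$ of $d$ nonnegative integers admissible if it has at most $k$ nonzero entries and its sum $|l|$ is at most $n$. Let $\mathcal U$ consist of the $u\in(0,1]^d$ such that, for some admissible $l$, each $u_j$ is a multiple of $2^{-l_j}$. Then $|\mathcal U|\le K\binom{n+k}{k}2^n$, so
\[
\log|\mathcal U|=O(\log K+\ell)=O(\ell\log(2+d/\ell)).
\]

Step 2) Suppose that $\nu(Q_u)=|Q_u|$ on $\mathcal U$. By inclusion--exclusion, $\nu$ equals the volume on every half-open dyadic box with side lengths $2^{-l_j}$, for $l$ admissible.

Fix any $u$, and a set $J$ of at most $k$ coordinates. Cutting at $u_j$, for $j\in J$, divides the cube into $2^{|J|}$ boxes. By binary expansion, each of $(0,u_j]$ and $(u_j,1]$ contains disjoint dyadic intervals, at most one of each length, that exhaust its length. Hence the $\nu$-measure of each of the $2^{|J|}$ boxes is at least its volume minus
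\[
\sum_{l\in\{0,1,\dots\}^J,\ |l|>n}2^{-|l|}\le2^{-n/2}(1-2^{-1/2})^{-k}\le4^k2^{-n/2}.
\]
Since the boxes partition the cube, the absolute error on each is at most $8^k2^{-n/2}$.

Step 3) Suppose that $\sum_j(1-u_j)\le\Lambda+1$, and apply inclusion--exclusion to the events $\{x_j>u_j\}$. By Step~2, a truncation of order at most $k$ differs under $\nu$ and under the volume by at most $\eps/8$. If $k=d$, the formula is exact. Otherwise, the truncations of orders $k-1$ and $k$ enclose the probability of $Q_u$, and under the volume they differ by at most $(\Lambda+1)^k/k!\le(e/6)^k\le\eps/8$. So the error on $Q_u$ is at most $\eps/4$.

If the sum exceeds $\Lambda+1$, raise some $u_j$ to one until it lies in $[\Lambda,\Lambda+1]$. The enlarged box has volume at most $\eps/8$, and so $\nu$-measure at most $3\eps/8$. In both cases the error on $Q_u$ is at most $3\eps/8$, and Lemma~\ref{lem:cube} applies.
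\end{IEEEproof}

\section{Attacks on the detection algorithm}\label{sec:alg}

Given a grid, let $\xi_t=(\one\{\zeta_t\preceq\rho_i\})_{i\le I}$. Let $u_\star$ and $\Sigma$ be its nominal mean and long-run covariance, and let $u_{t,T}$ be the average of $\xi_{t-T+1},\dots,\xi_t$. The algorithm of~\cite{marelli}, which requires $\Sigma$ to be invertible, raises an alarm when
\[
v_{t,T}=T(u_{t,T}-u_\star)^\top\Sigma^{-1}(u_{t,T}-u_\star)
\]
exceeds a quantile of the $\chi^2(I)$ law.

\subsection{Grids chosen by Lloyd's criterion}

Lloyd's algorithm seeks points minimizing the distortion $\E_\gamma\min_i\|x-\rho_i\|^2$. It is commonly run on a training sample, in which case the resulting points are averages of training vectors~\cite{gersho}. We cover both the exact minimizer and this implementation.

\begin{thm}\label{thm:lloyd}
Let $d$ exceed an absolute constant, and let $I\le e^{d/25}$. Suppose that either
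\begin{enumerate}
\item[(i)] the grid minimizes the distortion among all sets of $I$ points, or
\item[(ii)] the grid lies in the convex hull of at most $e^{d/25}$ independent draws from $\gamma$.
\end{enumerate}
Then there is a stationary ergodic attack, with discrepancy at least $1-(L+1)e^{-d/4}$, under which the whole process $(\xi_t)$ has its nominal law. In case (ii), this holds with probability at least $1-e^{-d/12}$ over the draws.
\end{thm}

\begin{IEEEproof}
Step 1) We show that the entries of each $\rho_i$ have average at most $1/2$. In case (ii), a draw violates this with probability at most $e^{-d/8}$, and a union bound suffices.

In case (i), each $\rho_i$ is the centroid of its Voronoi cell, whose probability we denote by $P_i$. Jensen's inequality on the cell gives
\[
P_ie^{\|\rho_i\|^2}\le\E_\gamma e^{\rho_i^\top x}=e^{\|\rho_i\|^2/2}.
\]
Number the cells so that $P_1\ge1/I$. Then $\|\rho_1\|^2\le2d/25$. Suppose that some point, say $\rho_2$, has norm $r>\sqrt d/2$. Replace $\rho_1$ and $\rho_2$ by the two points obtained by moving the first coordinate of $\rho_1$ by $\pm s$, with $s=1/(2I)$.

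Conditionally on cell~1, the first coordinate has Lebesgue density at most $I/2$, so its mean absolute deviation is at least $s$. The distortion on this cell therefore falls by at least $P_1s^2\ge e^{-3d/25}/4$. The distortion on cell~2 rises by at most
\[
P_2(2r+1)^2\le e^{-r^2/2}(2r+1)^2\le(\sqrt d+1)^2e^{-d/8}.
\]
For large $d$ this contradicts optimality. Hence $\|\rho_i\|\le\sqrt d/2$ for all $i$, which proves the claim.

Step 2) Since $\log\Phi$ is concave, $\Phi_d(\rho_i)\le\Phi(1/2)^d\le e^{-d/3}$. So the union $U$ of the grid orthants has $\gamma(U)\le e^{-d/4}$. Choose $b$ larger than all entries of all $\rho_i$, and with $\Phi(b)^d\ge1-e^{-d/4}$.

The attacker simulates a two-sided nominal sequence. It keeps a sample if one of the $L$ blocks containing it lies in $U$, and replaces every other sample by $(b+1)\mathbf1$. A block in $U$ is unchanged. A block outside $U$ is either unchanged or contains an entry $b+1$, so it stays outside $U$. Thus every $\xi_t$ is unchanged.

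The resulting process is a stationary function of an i.i.d.\ sequence, and hence ergodic. A sample is kept with probability at most $Le^{-d/4}$. Therefore $\Pp(\zeta_1\preceq b\mathbf1)\le Le^{-d/4}$, which gives the discrepancy.
\end{IEEEproof}

Under this attack the alarms have their nominal law for every horizon $T$, although nearly all innovations take a value that the attacker can make arbitrarily large.

\subsection{Preserving the chi-squared law}

An attack that passes a grid could still raise the alarm rate by inflating the fluctuations of $u_{t,T}$. The next result shows that the attacker can avoid this.

\begin{prop}\label{prop:chi}
Consider a grid with $\Sigma$ invertible that is passed by a regular attack with discrepancy larger than $\eps$. Then it is passed by a stationary ergodic attack, with discrepancy larger than $\eps$, under which $v_{t,T}$ converges in law to $\chi^2(I)$ as $T\to\infty$.
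\end{prop}

\begin{IEEEproof}
Step 1) Let $\rho\in\R^d$ be a point where the CDF error exceeds $\eps$. Cut $\R$ at all entries of $\rho,\rho_1,\dots,\rho_I$. Products of $D$ of the resulting intervals form a finite alphabet. Consider the de Bruijn graph, in which each word of length $L$ is an edge from its prefix to its suffix of length $L-1$. The given attack induces a probability vector $\nu$ on the edges. It is a \emph{positive flow}: every edge has positive mass, and inflow equals outflow at each vertex.

Fix a vertex $o$. For a closed walk $c$ from $o$, let $n(c)$ be its vector of edge counts, and let $Y(c)$ be the sum of $\xi-u_\star$ along it. The vectors $Y(c)$ span $\R^I$. Indeed, suppose that $a$ is orthogonal to all of them. Any walk can be completed to a closed walk from $o$ with at most $2L$ further edges, so the sums of $a^\top(\xi-u_\star)$ along all walks are bounded. Then $a^\top\Sigma a=0$, and $a=0$.

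A positive flow defines an irreducible Markov chain, and is proportional to the mean of $n(c)$ over the excursions of that chain from $o$. It is thus a finite positive combination of vectors $n(c)$. Apply this after subtracting from $\nu$ small multiples of $n(c)$ for walks whose $Y(c)$ span $\R^I$. We obtain
\[
\nu=\sum_jp_j\,n(c_j),\qquad p_j>0,
\]
where the sum is finite and the vectors $Y_j=Y(c_j)$ span $\R^I$. Since the attack passes the grid, $\sum_jp_jY_j=0$.

Step 2) Let $N=(N_j)$ be a bounded random vector of positive integers with $\E N_j=sp_j$ for some $s>0$. A \emph{round} traverses each $c_j$ exactly $N_j$ times, in a fixed order, and has mean length $s$. Concatenate independent rounds, take the stationary version, and replace each letter by a point of its cell.

This attack is a function of a stationary, finite, irreducible Markov chain, whose state is the current $N$ and the position within the round. It is therefore ergodic. Its edge law is $\nu$, so it has the same CDF as the given attack at $\rho$ and at the grid points. By the central limit theorem for regenerative processes, $\sqrt T(u_{t,T}-u_\star)$ is asymptotically centered normal with covariance
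\[
\Sigma_N=s^{-1}\operatorname{Cov}\Big(\sum_jN_jY_j\Big).
\]

Step 3) The set of attainable matrices $\Sigma_N$ is convex, because mixtures of two laws for $N$ sweep the segment between their matrices. It is also dense in the positive semidefinite cone. To see this, let $H$ be positive semidefinite. Since the $Y_j$ span $\R^I$, there is a bounded centered random vector $Z$ with $\operatorname{Cov}(\sum_jZ_jY_j)=H$. Let $N_j$ be an unbiased random rounding of $sp_j+\sqrt s\,Z_j$. For large $s$ these integers are positive, and $\Sigma_N\to H$ as $s\to\infty$.

A convex set in finite dimension contains the interior of its closure. As $\Sigma$ is positive definite, some $N$ has $\Sigma_N=\Sigma$. The claim follows from the continuous mapping theorem.
\end{IEEEproof}

Hence, if the algorithm uses a grid smaller than the lower bound of Theorem~\ref{thm:degree} or~\ref{thm:all}, some attack with discrepancy larger than $\eps$ has an alarm probability that tends to the nominal false alarm rate.

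\section{Conclusion}\label{sec:concl}

We have quantified the cost of replacing a full test of the block CDF by finitely many time averages. For fixed accuracy, polynomially many grid points suffice, whereas optimal mean-square quantizers need exponentially many. When $L=D^{o(1)}$ and $\eps$ is not a threshold, we found the exact degree, and showed that no other statistics can lower it. For all block lengths and small $\eps$, we found the exponent up to a constant factor. The lower bounds concern fixed statistics known to the attacker, and do not cover detectors that choose their statistics from the data. The logarithmic factors in Theorem~\ref{thm:degree}, and the exact degree for fixed $D$ and growing $L$, remain open.

\begin{thebibliography}{99}
\bibitem{marelli} D. Marelli, T. Sui, M. Fu and R. Lu, ``Statistical approach to detection of attacks for stochastic cyber-physical systems,'' arXiv:2001.11654, 2020.
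\bibitem{mo} Y. Mo and B. Sinopoli, ``On the performance degradation of cyber-physical systems under stealthy integrity attacks,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
\bibitem{bai} C.-Z. Bai, F. Pasqualetti and V. Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' arXiv:1704.00748, 2017.
\bibitem{penacho} A. Penacho Riveiros, M. Barreau and N. Bastianello, ``Detectability analysis in linear Gaussian systems using finite memory detectors,'' arXiv:2612.03600, 2026.
\bibitem{din} Q. M. ud din, S. G. Bhatti and Q. Ahmed, ``When stealth requires memory: Budgeted attack scheduling under a whiteness constraint,'' arXiv:2610.04276, 2026.
\bibitem{even} G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veli\v{c}kovi\'c, ``Efficient approximation of product distributions,'' \emph{Random Structures Algorithms}, vol.~13, 1998.
\bibitem{bgp} I. Benjamini, O. Gurel-Gurevich and R. Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.
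\bibitem{pyy} R. Peled, A. Yadin and A. Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' arXiv:0801.0059, 2008.
\bibitem{berend} D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar, ``Exact expressions for the maximal probability that all $k$-wise independent bits are 1,'' arXiv:2407.18688, 2024.
\bibitem{smolyak} S. A. Smolyak, ``Quadrature and interpolation formulas for tensor products of certain classes of functions,'' \emph{Soviet Math. Dokl.}, vol.~4, 1963.
\bibitem{ks} A. R. Klivans and A. A. Sherstov, ``Lower bounds for agnostic learning via approximate rank,'' \emph{Comput. Complexity}, vol.~19, 2010.
\bibitem{hsu} D. Hsu, ``Dimension lower bounds for linear approaches to function approximation,'' arXiv:2508.13346, 2025.
\bibitem{gkk} A. Gollakota, A. R. Klivans and P. K. Kothari, ``A moment-matching approach to testable learning and a new characterization of Rademacher complexity,'' arXiv:2211.13312, 2022.
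\bibitem{malykhin} Yu. Malykhin, ``Widths and rigidity,'' \emph{Sb. Math.}, vol.~215, 2024.
\bibitem{chan} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.
\bibitem{gersho} A. Gersho and R. M. Gray, \emph{Vector Quantization and Signal Compression}. Kluwer, 1992.
\end{thebibliography}
\end{document}
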